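\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MER}{{\rm MER}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\rd}{{\rm d}}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Minimum Excess Risk and Information\\ along Bayesian Learning Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a loss with values in $[0,1]$, the minimum excess risk (MER) of Bayesian learning from $n$ samples is at most $\sqrt{I_n/2}$, where $I_n$ is the conditional mutual information between the model parameters and the target. At a single data size this bound cannot be improved. We show that no model and prior can keep it tight as $n$ grows, and we determine exactly how close they can come. For every model, prior and such loss, $\MER_n\le\Gamma(I_n)$ for a function $\Gamma$ with $\Gamma(0)=0$ and $\int\Gamma'^2\le 2$. The constant improves to $1/2$ as the information tends to zero, and in that limit every nondecreasing $\Gamma$ with a smaller integral is attained. Consequently, an information rate $\eps_n$ is compatible with an excess risk $r_n$ if and only if $\sum_n r_n^2(1/\eps_n-1/\eps_{n-1})<\infty$. The upper bound extends to the Hellinger error of the posterior predictive distribution and to losses with bounded fourth moments. For smooth $d$-dimensional families, a second method shows that the tail of $\sum_n\MER_n/\sqrt n$ is at most $15\sqrt d$ for all priors and bounded losses, and this also has a matching converse.
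\end{abstract}

\tableofcontents

\section{Introduction}

In Bayesian learning, a parameter $W$ is drawn from a prior. A dataset $Z^n$ and a test pair $Z=(X,Y)$ are then drawn independently from the distribution indexed by $W$. Xu and Raginsky \cite{XR} measure the difficulty of predicting $Y$ by the \emph{minimum excess risk} $\MER_n$, the amount by which the best rule based on $(X,Z^n)$ falls short of the best rule based on $(X,W)$. For the log loss it equals $I_n=I(W;Y|X,Z^n)$. For any loss with values in $[0,1]$, they prove
\begin{align}\label{eq:sqrt}
\MER_n\le\sqrt{I_n/2},
\end{align}
which gives the rate $O(\sqrt{d/n})$ in regular $d$-dimensional models. They leave lower bounds open, and Hafez-Kolahi et al.\ \cite{HK} ask whether the square root can be removed.

At one data size it cannot: a coin with bias $\frac12\pm\delta$, where $\delta\ll n^{-1/2}$, nearly attains \eqref{eq:sqrt}. This prior is tailored to $n$, however, while a Bayesian learner keeps one prior as the data accumulate. The relevant question is which \emph{pairs of curves} $(I_n)_{n\ge0}$ and $(\MER_n)_{n\ge0}$ a single learning problem can produce. In this paper we determine how large the second curve can be, given an upper bound on the first.

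\subsection{Overview of the results}

Section~\ref{sec:mi} contains the main result, Theorem~\ref{th:main}. With no assumption on the model or the prior, every loss with values in $[0,1]$ admits a nondecreasing function $\Gamma$ with $\Gamma(0)=0$ such that
\begin{align}\label{eq:intro}
\MER_n\le\Gamma(I_n)\ \text{ for all }n,\qquad \int_0^\infty\Gamma'(t)^2\,\rd t\le2 .
\end{align}
We call the integral the energy of $\Gamma$. The square root has infinite energy, so \eqref{eq:sqrt} is never asymptotically tight. As the information tends to zero, the constant $2$ improves to $1/2$, and the Cauchy--Schwarz inequality then returns \eqref{eq:sqrt} with its exact constant. Theorem~\ref{th:converse} is the converse: in the same limit, every function of energy below $1/2$ is attained by a binary classification problem. The two theorems give a necessary and sufficient test for a pair of rates, Corollary~\ref{co:test}. Two further consequences of \eqref{eq:intro} are
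\begin{align}
\sum_{n<N}\frac{\MER_n}{\sqrt{n+1}}\le\sqrt{8I(W;Z^N)},
\qquad\text{and}\qquad
\sum_{n\ge0}\MER_n^2\le 8d\ \text{ if } I_n\le\frac{d}{n+1}\text{ for all }n.
\end{align}
Summing \eqref{eq:sqrt} up to $N$ loses a factor of order $\sqrt{\log N}$ in the first bound and $\log N$ in the second.

Section~\ref{sec:est} treats bounds in terms of estimation error. Theorem~\ref{th:hel} replaces $I_n$ by a squared Hellinger error, which is always finite, and allows unbounded losses. Theorems~\ref{th:param} and~\ref{th:paramconv} identify the stronger constraint that holds in smooth finite-dimensional families. For example, the rate $n^{-1/2}(\log n)^{-\gamma}$ is compatible with $I_n=O(1/n)$ exactly when $\gamma>1/2$, and with a smooth family exactly when $\gamma>1$. Section~\ref{sec:disc} discusses the scope of the results.

\subsection{Relation to existing works}

\subsubsection{Square-root bounds at a fixed data size}
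Inequalities of the form \eqref{eq:sqrt} also underlie regret bounds in universal prediction \cite{MF} and for Thompson sampling \cite{RVR}. They have been extended to other settings and divergences in \cite{GLW,OAL}. In \cite{HK}, the square root is removed for realizable models, and an $\Omega(d/n)$ lower bound is proved under smoothness conditions. These works bound the excess risk at each data size separately. The constraint \eqref{eq:intro} couples different data sizes.

\subsubsection{Rates under a fixed distribution}
The closest precedent is \cite[Theorem~6.5]{DGL}. It says that, for a fixed distribution, the excess zero-one risk of a plug-in classifier is of smaller order than the $L_2$ error of the consistent regression estimate behind it. Similarly, agnostic learning of a VC class has rate $o(n^{-1/2})$ under every fixed distribution \cite{HX,HM}. These results concern the zero-one loss and do not quantify the gain. The accompanying lower bounds in \cite{HX,HM} hold along subsequences. Our results concern arbitrary bounded losses, and our converses hold at all large data sizes simultaneously.

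\subsubsection{Sources of the techniques}
Bounding the MER by the risk of posterior sampling is taken from \cite{XR}. Our key lemma follows that risk as data are added. Its first step is a discrete form of the Kunita--Watanabe inequality, and the link between information and the drift of a martingale under conditioning is familiar from enlargement of filtrations \cite{ADI}. The proof of Theorem~\ref{th:param} uses the telescoping behind the Gaussian area identities of Pathak and Zhivotovskiy \cite{PZ} and Zadik \cite{Zadik}, together with a classical one-step correction of an estimator. The converses use hypercubes at many scales, as in \cite{AGK}, and Shamir's secret sharing \cite{Shamir}.

\subsection{A note on notation}
Spaces are standard Borel, maps are measurable, and logarithms are natural. For distributions $P,Q$ with densities $p,q$, we write
\begin{align}
H^2(P,Q)=\int(\sqrt p-\sqrt q)^2,\qquad \Lambda(P,Q)=\int\frac{(p-q)^2}{(p+2q)/3}.
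\end{align}
The second divergence satisfies
\begin{align}\label{eq:Lambda}
\Lambda(P,Q)\le 2D_{\rm KL}(P\|Q),\qquad \Lambda(P,Q)\le\tfrac92H^2(P,Q).
\end{align}
The first bound comes from $t\log t-t+1\ge 3(t-1)^2/(2t+4)$, the inequality in the usual proof of Pinsker's inequality \cite[Lemma~2.5]{Tsybakov}. The second comes from $(\sqrt p+\sqrt q)^2\le\frac32(p+2q)$.

\section{Model and definitions}

\subsection{Bayesian learning curves}
Let $W\sim P_W$. Given $W$, let $Z=(X,Y),Z_1,Z_2,\ldots$ be i.i.d.\ with law $P_{Z|W}$. The parameter may be infinite-dimensional, and the law of $X$ may depend on it. For a loss $\ell(y,a)$ and a random element $V$, the Bayes risk is $R_\ell(Y|V)=\inf_\psi\E[\ell(Y,\psi(V))]$.

\begin{definition}[\cite{XR}]
For $n\ge0$,
\begin{align}
\MER_n=R_\ell(Y|X,Z^n)-R_\ell(Y|X,W),\qquad I_n=I(W;Y|X,Z^n).
\end{align}
\end{definition}

By \cite[Lemma~1 and Theorem~1]{XR}, randomized rules cannot beat the Bayes risk, and $\MER_n$ is nonnegative and nonincreasing. The bound \eqref{eq:sqrt} follows from \cite[Corollary~3]{XR}. Since $Y$ is independent of the data given $(X,W)$, the chain rule gives
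\begin{align}\label{eq:chain}
I_n=I(Z_{n+1};Y|X,Z^n)+I_{n+1},\qquad \sum_{n<N}I_n\le I(W;Z^N).
\end{align}
If some $I_k$ is finite, then $I_n\to0$. Indeed, $Z^\infty$ determines $P_{Z|W}$ almost surely, so $I(W;Y|X,Z^\infty)=0$. Hence $I_k=I(Z^\infty;Y|X,Z^k)=\lim_nI(Z^n;Y|X,Z^k)=I_k-\lim_nI_n$.

\subsection{Gauges of finite energy}

\begin{definition}
A \emph{gauge} is a nondecreasing, locally absolutely continuous function $\Gamma:[0,\infty)\to[0,\infty)$ with $\Gamma(0)=0$. Its \emph{energy} is $\cE(\Gamma)=\int_0^\infty\Gamma'(t)^2\,\rd t$. We set $\Gamma(\infty)=\lim_{t\to\infty}\Gamma(t)$.
\end{definition}

\begin{lemma}\label{lm:gauge}
Gauges of finite energy have the following properties.
\begin{enumerate}
\item[(i)] $\Gamma(t)\le\sqrt{\cE(\Gamma)\,t}$, and $\Gamma(t)=o(\sqrt t)$ as $t\downarrow0$.
\item[(ii)] $\int_0^\infty\Gamma(t)^2t^{-2}\,\rd t\le4\cE(\Gamma)$.
\item[(iii)] $\cE(\max\{\Gamma_1,\Gamma_2\})\le\cE(\Gamma_1)+\cE(\Gamma_2)$.
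\item[(iv)] A sequence of gauges with energy at most $E$ has a subsequence that converges pointwise on $[0,\infty)$ to a gauge with energy at most $E$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $\Gamma(t)^2\le t\int_0^t\Gamma'^2$, and (ii) is Hardy's inequality. For (iii), the derivative of the maximum equals $\Gamma_1'$ or $\Gamma_2'$ almost everywhere. For (iv), take a subsequence whose derivatives converge weakly in $L_2$.
\end{proof}

\section{Sharp bounds via conditional mutual information}\label{sec:mi}

\subsection{A variance budget for posterior sampling}
Each new observation changes the risk of posterior sampling by at most the product of two factors. One measures what the observation reveals about $Y$. The other measures how far it moves the posterior mean of the loss function. For a fixed outcome $y$, this mean is a martingale, so its squared moves should share one budget over the whole learning curve. The difficulty is that the mean is evaluated at the true $Y$, and then it is no longer a martingale. The next lemma shows that the resulting error is controlled by the same two factors.

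Let $V_0,\ldots,V_{J+1}$ be jointly distributed with $Y$, each a function of the next. Let $A$ be an action determined by $V_{J+1}$. Draw $A_j$ from $P_{A|V_j}$, conditionally independent of $Y$ given $V_j$, and set $G_j=\E[\ell(Y,A_j)]$. Then
\begin{align}\label{eq:G}
R_\ell(Y|V_j)\le G_j,\qquad G_{J+1}=\E[\ell(Y,A)].
\end{align}
For $0\le j\le J$, define two laws of a pair $(V_{j+1},y)$, and their divergence, by
\begin{align}
P_j=P_{V_{j+1}}P_{Y|V_{j+1}},\qquad Q_j=P_{V_{j+1}}P_{Y|V_j},\qquad\Lambda_j=\Lambda(P_j,Q_j).
\end{align}

\begin{lemma}\label{lm:budget}
In each of the following cases there are $c_0,\ldots,c_J\ge0$ with $|G_j-G_{j+1}|\le c_j\sqrt{\Lambda_j}$ that satisfy the stated bound.
\begin{enumerate}
\item[(a)] If $\ell\in[0,1]$, then $\big(\sum_jc_j^2\big)^{1/2}\le\frac12\big(\sqrt S+\sqrt{S+1}\big)$, where $S=\sum_j\Lambda_j$.
\item[(b)] If $\E[\ell(Y,A_j)^4]\le B^4$ for $0\le j\le J+1$, then $\sum_jc_j^2\le B^2\big(1+4\sum_j\sqrt{\Lambda_j}\big)$.
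\end{enumerate}
\end{lemma}
\begin{proof}
In case (a), subtract $\frac12$ from the loss, so that $|\ell|\le\frac12$. Define
\begin{align}
f_j(V_j,y)=\int\ell(y,a)P_{A|V_j}(\rd a),\qquad D_j=f_{j+1}-f_j,\qquad s_j=\E[f_j(V_j,Y)^2].
\end{align}
Then $G_j=\E[f_j(V_j,Y)]$. Let $M_j=(P_j+2Q_j)/3$ and $c_j=\|D_j\|_{L_2(M_j)}$. We write $Pu$ for the integral of $u$ under $P$. By the Cauchy--Schwarz inequality,
\begin{align}\label{eq:cs}
|(P_j-Q_j)u|\le\sqrt{\Lambda_j}\,\|u\|_{L_2(M_j)} .
\end{align}
The pair $(V_j,y)$ has the same law under $P_j$ and $Q_j$. Under $Q_j$, the variables $y$ and $V_{j+1}$ are conditionally independent given $V_j$. The tower property therefore gives
\begin{align}\label{eq:mart}
\E_{Q_j}[D_j\,|\,V_j,y]=0 .
\end{align}
Hence $G_{j+1}-G_j=P_jD_j=(P_j-Q_j)D_j$, and \eqref{eq:cs} gives $|G_j-G_{j+1}|\le c_j\sqrt{\Lambda_j}$.

Now set $\bar f_j=(2f_j+f_{j+1})/3$. We have
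\begin{align}
c_j^2&=P_jD_j^2-\tfrac23(P_j-Q_j)D_j^2\label{eq:b1}\\
&=s_{j+1}-s_j-2P_j[f_jD_j]-\tfrac23(P_j-Q_j)D_j^2\label{eq:b2}\\
&=s_{j+1}-s_j-2(P_j-Q_j)[\bar f_jD_j],\label{eq:b3}
\end{align}
where \eqref{eq:b1} is the definition of $M_j$; \eqref{eq:b2} uses $D_j^2=f_{j+1}^2-f_j^2-2f_jD_j$; and \eqref{eq:b3} uses $Q_j[f_jD_j]=0$, which follows from \eqref{eq:mart}.

In case (a), $|2\bar f_j|\le1$, so by \eqref{eq:cs} the last term of \eqref{eq:b3} is at most $c_j\sqrt{\Lambda_j}$ in absolute value. Write $c^2=\sum_jc_j^2$. Summing over $j$ and using $s_{J+1}\le\frac14$ gives $c^2\le\frac14+c\sqrt S$. Solving this quadratic inequality proves (a).

In case (b), Jensen's inequality gives
\begin{align}
P_jf_{j+1}^4\le\E[\ell(Y,A_{j+1})^4],\qquad P_jf_j^4=Q_jf_j^4\le Q_jf_{j+1}^4\le\E[\ell(Y,A_j)^4].
\end{align}
Thus $f_j$ and $f_{j+1}$ have norm at most $B$ in $L_4(M_j)$, which also justifies the integrals above. It follows that $\|\bar f_jD_j\|_{L_2(M_j)}\le2B^2$, and so $c_j^2\le s_{j+1}-s_j+4B^2\sqrt{\Lambda_j}$. Summing and using $s_{J+1}\le B^2$ proves (b).
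\end{proof}

\subsection{Bounded loss functions}

\begin{theorem}\label{th:main}
Consider any model, any prior, and any loss $\ell\in[0,1]$.
\begin{enumerate}
\item[(a)] There is a gauge $\Gamma$ with $\cE(\Gamma)\le2$ such that $\MER_n\le\Gamma(I_n)$ for all $n\ge0$.
\item[(b)] For every $u>0$ there is a gauge $\Gamma$ with
\begin{align}\label{eq:local}
\cE(\Gamma)\le\Big(\sqrt u+\sqrt{u+1/2}\Big)^2
\end{align}
such that $\MER_n\le\Gamma(I_n)$ whenever $I_n\le u$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with (b). Let $k$ be the first index with $I_k\le u$; if there is none, there is nothing to prove. Fix $J\ge1$, and choose a rule $\Psi(X,W)$ whose risk is within $1/J$ of $R_\ell(Y|X,W)$. Apply Lemma~\ref{lm:budget}(a) with
\begin{align}
V_j=(X,Z^{k+j})\ \ (0\le j\le J),\qquad V_{J+1}=(X,Z^{k+J},W),\qquad A=\Psi(X,W).
\end{align}
Put $t_j=I_{k+j}$ for $j\le J$, and $t_{J+1}=0$. By \eqref{eq:Lambda} and \eqref{eq:chain},
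\begin{align}
\Lambda_j\le2I(V_{j+1};Y|V_j)=2(t_j-t_{j+1}),\qquad S\le2u .
\end{align}
Let $\Gamma_J$ be the gauge that rises linearly by $|G_j-G_{j+1}|$ on each interval $[t_{j+1},t_j]$ and is constant after $t_0$. It is well defined because $t_j=t_{j+1}$ forces $G_j=G_{j+1}$. Omitting such indices,
\begin{align}
\cE(\Gamma_J)=\sum_j\frac{(G_j-G_{j+1})^2}{t_j-t_{j+1}}\le2\sum_jc_j^2\le\frac12\big(\sqrt{2u}+\sqrt{2u+1}\big)^2,
\end{align}
which is the right side of \eqref{eq:local}. By \eqref{eq:G}, for $j\le J$,
\begin{align}
\MER_{k+j}\le G_j-G_{J+1}+1/J\le\Gamma_J(I_{k+j})+1/J.
\end{align}
Letting $J\to\infty$ along a subsequence given by Lemma~\ref{lm:gauge}(iv) proves (b).

For (a), let $\Gamma_1$ be the gauge from (b) with $u=1/16$, so that $\cE(\Gamma_1)\le1$. Let $\Gamma_2$ be the gauge that is linear on $[0,1/16]$ and equals $\min\{1,\sqrt{t/2}\}$ afterwards. Its energy is $\frac12+\frac18\log32<1$. By \eqref{eq:sqrt}, $\MER_n\le\Gamma_2(I_n)$ whenever $I_n>1/16$. The claim follows from Lemma~\ref{lm:gauge}(iii) with $\Gamma=\max\{\Gamma_1,\Gamma_2\}$.
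\end{proof}

The gauge depends on the problem, but the bound on its energy does not. This gives inequalities in which the gauge no longer appears.

\begin{corollary}\label{co:hardy}
Let $\ell\in[0,1]$, and let $(\eps_n)_{n\ge0}$ be a nonincreasing sequence in $(0,\infty]$ with $I_n\le\eps_n$. With $\eps_{-1}=\infty$,
\begin{align}\label{eq:hardy}
\sum_{n\ge0}\MER_n^2\Big(\frac1{\eps_n}-\frac1{\eps_{n-1}}\Big)\le8 .
\end{align}
Moreover, $\MER_n=o(\sqrt{I_n})$ as soon as some $I_k$ is finite.
\end{corollary}
\begin{proof}
Since $\MER_n\le\Gamma(t)$ for all $t\ge\eps_n$, the $n$th term is at most $\int_{\eps_n}^{\eps_{n-1}}\Gamma(t)^2t^{-2}\,\rd t$. Now apply Lemma~\ref{lm:gauge}(ii). The last claim follows from Lemma~\ref{lm:gauge}(i) and $I_n\to0$.
\end{proof}

Taking $\eps_n=d/(n+1)$ gives $\sum_n\MER_n^2\le8d$. Likewise, a nonparametric rate $I_n=O(n^{-\alpha})$ gives $\sum_nn^{\alpha-1}\MER_n^2<\infty$.

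For the log loss, \eqref{eq:chain} bounds the area under the learning curve by $I(W;Z^N)$. The next corollary is the counterpart for bounded losses, with the curve plotted against $\sqrt n$.

\begin{corollary}\label{co:area}
If $\ell\in[0,1]$, then for every $N\ge1$,
\begin{align}
\sum_{n<N}\big(\sqrt{n+1}-\sqrt n\big)\MER_n\le\sqrt{2I(W;Z^N)} .
\end{align}
\end{corollary}
\begin{proof}
Let $\nu(t)$ be the number of $n<N$ with $I_n>t$. These indices form an initial segment, so the left side is at most
\begin{align}
\int_0^\infty\Gamma'(t)\sqrt{\nu(t)}\,\rd t\le\Big(2\int_0^\infty\nu(t)\,\rd t\Big)^{1/2}=\Big(2\sum_{n<N}I_n\Big)^{1/2}.
\end{align}
The claim follows from \eqref{eq:chain}.
\end{proof}

\subsection{A converse with the zero-one loss}

The right side of \eqref{eq:local} tends to $1/2$ as $u\downarrow0$. We now show that, in this limit, the energy is the only obstruction to a large MER, and that binary classification is extremal among all bounded losses.

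\begin{theorem}\label{th:converse}
Let $\eps_n\downarrow0$, and let $\Gamma$ be a gauge with $\cE(\Gamma)<\frac12-\eps_0$. There are a model with $Y\in\{0,1\}$ and a prior such that, for the zero-one loss,
\begin{align}
I_n\le\eps_n\quad\text{and}\quad\MER_n\ge\Gamma(\eps_n)\qquad\text{for all }n\ge0 .
\end{align}
\end{theorem}
\begin{proof}
We build a mixture of subproblems in which the $j$th remains almost unlearned while $n\le j$ and is solved exactly once $n>j$.

\emph{Weights and biases.} Choose $\eta\in(0,1)$ with $\cE(\Gamma)/(1-\eta)^2\le\frac12-\eps_0$. Put
\begin{align}
a_j=\frac{\Gamma(\eps_j)-\Gamma(\eps_{j+1})}{1-\eta},\qquad b_j=\eps_j-\eps_{j+1},\qquad p_j=\frac{2a_j^2}{b_j}+2b_j,
\end{align}
discarding the indices with $b_j=0$. The Cauchy--Schwarz inequality gives $\sum_ja_j^2/b_j\le\cE(\Gamma)/(1-\eta)^2$, so $\sum_jp_j\le1$. For $\delta\in[0,\frac12]$, with $h_2$ the binary entropy, let
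\begin{align}
\kappa(\delta)=\log2-h_2(\tfrac12+\delta)=\sum_{i\ge1}\frac{(2\delta)^{2i}}{2i(2i-1)},\qquad\text{so that}\qquad 2\delta^2\le\kappa(\delta)\le2\delta^2(1+2\delta^2).
\end{align}
As $b_j/p_j\le\frac12<\log2$, we can define $\delta_j$ by $p_j\kappa(\delta_j)=b_j$. Then $2\delta_j^2\le b_j/p_j$, and hence $b_j\le2\delta_j^2(p_j+b_j)$. It follows that
\begin{align}\label{eq:pdelta}
(p_j\delta_j)^2\ge\frac{b_jp_j^2}{2(p_j+b_j)}\ge\frac{b_j(p_j-b_j)}2\ge a_j^2 .
\end{align}

\emph{The model.} Let $W=(F_j)_j$, where the $F_j$ are independent and $F_j$ is a polynomial of degree $j+1$ with i.i.d.\ standard Gaussian coefficients. Let $\Theta_j$ be its leading coefficient. Apply the Gaussian distribution function to $\Theta_j$, and write the binary digits of the result as signs $S_{j,1},S_{j,2},\ldots$. These signs are i.i.d.\ and uniform. Fix integers $m_j\ge2(2j+1)/\eta^2$.

Draw $(K,U,T)$ independently of $W$ as follows. We have $\PP[K=j]=p_j$, the variable $U$ is uniform on $\{1,\ldots,m_K\}$, and $T$ is uniform on $[0,1]$ and independent of $(K,U)$. Set
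\begin{align}
X=\big(K,U,T,(F_j(T))_j\big),\qquad\PP[Y=1|X,W]=\tfrac12+\delta_KS_{K,U}.
\end{align}
Any remaining probability goes to an extra value of $K$, for which $Y$ is a fair coin.

\emph{Information.} The observation $(X,Z^n)$ contains the values of each $F_j$ at $n+1$ almost surely distinct points. It therefore determines $F_j$ for all $j<n$. Since the entropy of $Y$ is at most $\log2$ in the other subproblems,
\begin{align}
I_n=H(Y|X,Z^n)-H(Y|X,W)\le\sum_{j\ge n}p_j\kappa(\delta_j)=\eps_n .
\end{align}

\emph{Excess risk.} Fix $j$. Let $C$ consist of $X_1,\ldots,X_j$ and all components of $X$ other than $(K,U)$. It contains the values of $F_j$ at $j+1$ points $T_0,\ldots,T_j$. Given $C$, the coefficient vector of $F_j$ is Gaussian with unit variance along a line. The direction of the line is the coefficient vector of the monic polynomial $\prod_i(t-T_i)$, whose norm is at most $2^{j+1}$. So the conditional variance of $\Theta_j$ is at least $4^{-(j+1)}$, and $I(\Theta_j;C)\le(j+1)\log2$. The labels $Y^j$ add at most $j\log2$. By independence of the signs,
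\begin{align}
\sum_{i\le m_j}I(S_{j,i};C,Y^j)\le I(\Theta_j;C,Y^j)\le2j+1 .
\end{align}
For a uniform sign $S$ and any $O$, Pinsker's inequality gives $\E[\E[S|O]^2]\le2I(S;O)$. The pair $(K,U)$ of the test point is independent of $(W,C,Y^j)$. Thus Jensen's inequality gives, for every $n\le j$,
\begin{align}
\E\big[\,|\E[S_{K,U}|X,Z^n]|\;\big|\;K=j\big]\le\sqrt{2(2j+1)/m_j}\le\eta .
\end{align}
The zero-one Bayes risk given any $V$ is $\frac12-\E\big|\PP[Y=1|V]-\frac12\big|$. Each subproblem contributes a nonnegative amount to the MER, so by \eqref{eq:pdelta},
\begin{align}
\MER_n\ge(1-\eta)\sum_{j\ge n}p_j\delta_j\ge(1-\eta)\sum_{j\ge n}a_j=\Gamma(\eps_n).
\end{align}
\end{proof}

Combining the two directions gives an exact test for a pair of rates.

\begin{corollary}\label{co:test}
Let $(\eps_n)$ and $(r_n)$ be positive nonincreasing sequences with $\eps_n\to0$. There exist a model, a prior and a loss $\ell\in[0,1]$ with $I_n\le\eps_n$ and $\MER_n\ge r_n$ for all large $n$ if and only if
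\begin{align}\label{eq:test}
\sum_{n\ge1}r_n^2\Big(\frac1{\eps_n}-\frac1{\eps_{n-1}}\Big)<\infty .
\end{align}
\end{corollary}
\begin{proof}
Necessity follows from \eqref{eq:hardy} after replacing finitely many initial $\eps_n$ by $\infty$.

For sufficiency, set $\rho(t)=r_n$ on $[\eps_n,\eps_{n-1})$. Then $\rho$ is nondecreasing on $(0,\eps_0)$, we have $\rho(\eps_n)\ge r_n$ for large $n$, and \eqref{eq:test} says that $\int_0^{\eps_0}\rho(t)^2t^{-2}\,\rd t<\infty$. For large $k$, define
\begin{align}
\Gamma(t)=\int_0^{\min\{t,\eps_k\}}\frac{2\rho(2s)}{s}\,\rd s,\qquad\text{so that}\qquad\cE(\Gamma)=8\int_0^{2\eps_k}\frac{\rho(t)^2}{t^2}\,\rd t .
\end{align}
Integrating only over $[t/2,t]$ shows that $\Gamma(t)\ge\rho(t)$ for $t\le\eps_k$. The energy tends to zero as $k\to\infty$. So for large $k$, Theorem~\ref{th:converse} applies to $\Gamma$ and the sequence $\min\{\eps_n,\eps_k\}$.
\end{proof}

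\paragraph{Example: power laws with $X$ independent of $W$}\mbox{}

\noindent
In Theorem~\ref{th:converse}, the input carries information about $W$. For power laws this is unnecessary if constant factors are ignored. Let $0<\alpha\le1$, and let $(r_n)$ be nonincreasing with $\sum_nn^{\alpha-1}r_n^2<\infty$. Then $c_k=2^{k\alpha/2}r_{2^k}$ is square summable. Take probabilities $p_k\propto c_k^2+2^{-k\alpha}$. Define $\delta_k$ by $p_k\delta_k^2=\gamma2^{-k\alpha}$, with $\gamma>0$ so small that all $\delta_k\le\frac14$.

With probability $p_k$, let $X$ be uniform on a block of $\lceil2^{k(1-\alpha)}\rceil$ points. Give each of these points an independent bias $\pm\delta_k$. In Lemma~\ref{lm:signs} of the Appendix, $q_x$ is of order $2^{-k}$ on block $k$. That lemma gives, for constants $c,C>0$,
\begin{align}
I_n\le C\sum_k2^{-k\alpha}e^{-cn2^{-k}}=O(n^{-\alpha}),\qquad \MER_n\ge c\,r_{2^k}\ge c\,r_n\quad\text{for }2^k\le n<2^{k+1}.
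\end{align}

\section{Sharp bounds via estimation error}\label{sec:est}

\subsection{Hellinger error and unbounded loss functions}

The information $I_n$ can be infinite for all $n$ even when the predictive distribution is learned. We can replace it by
\begin{align}
h_n=\E\big[H^2(P_{Y|X,W},P_{Y|X,Z^n})\big]\le\min\{2,I_n\}.
\end{align}
Suppose that a rule $\Psi^*$ attains $R_\ell(Y|X,W)$. Let $W_n'$ be drawn from $P_{W|X,Z^n}$, conditionally independent of $(W,Y)$ given $(X,Z^n)$.

\begin{theorem}\label{th:hel}
Suppose that $\E[\ell(Y,\Psi^*(X,W))^4]\le B^4$ and $\E[\ell(Y,\Psi^*(X,W_n'))^4]\le B^4$ for all $n$. Then there is a gauge $\Gamma$ with $\cE(\Gamma)\le600B^2$ such that $\MER_n\le\Gamma(h_n)$ for all $n$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lm:gauge}(iv), it is enough to treat $n\le N$ for a fixed $N$. Take $A=\Psi^*(X,W)$. If $h_n=0$, then Lemma~\ref{lm:budget} with $J=0$ gives $\MER_n=0$, so we need only consider $h_n>0$.

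Let $t_j=2\cdot4^{-j}$. Let $J$ be the largest $j$ such that $0<h_n\le t_j$ for some $n\le N$. For $j\le J$, let $n_j$ be the first $n$ with $h_n\le t_j$. These indices are nondecreasing. Apply Lemma~\ref{lm:budget}(b) with $V_j=(X,Z^{n_j})$ and $V_{J+1}=(X,Z^N,W)$.

The laws $P_j$ and $Q_j$ are marginals of $P_{V_{J+1}}P_{Y|X,W}$ and $P_{V_{J+1}}P_{Y|V_j}$. So data processing and \eqref{eq:Lambda} give $\Lambda_j\le\frac92h_{n_j}\le9\cdot4^{-j}$. Hence $\sum_j\sqrt{\Lambda_j}\le6$ and $\sum_jc_j^2\le25B^2$.

Let $\Gamma$ rise linearly by $3c_j2^{-j}$ on $[t_{j+2},t_{j+1}]$ for each $j\le J$, and be constant elsewhere. This interval has length $\frac38 4^{-j}$, so $\cE(\Gamma)=24\sum_jc_j^2\le600B^2$. If $t_{j+1}<h_n\le t_j$, then $n\ge n_j$, and
\begin{align}
\MER_n\le\MER_{n_j}\le G_j-G_{J+1}\le\sum_{i=j}^J3c_i2^{-i}=\Gamma(t_{j+1})\le\Gamma(h_n).
\end{align}
\end{proof}

Since $h_n\le I_n$, Theorem~\ref{th:converse} is also a converse to Theorem~\ref{th:hel}, up to the constant.

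\paragraph{Example: logistic regression}\mbox{}

\noindent
Suppose that $H(P_{Y|x,w},P_{Y|x,w'})\le L\|w-w'\|$ for all $x$. By \cite[Lemmas~4 and~5]{XR}, $h_n\le2L^2R_2(W|X,Z^n)$, where $R_2$ is the minimum mean square error. Theorem~\ref{th:hel} then gives
\begin{align}
\MER_n\le\Gamma\big(2L^2R_2(W|X,Z^n)\big).
\end{align}
In logistic regression with bounded features $\phi(x)$, we may take $L=\sup_x\|\phi(x)\|/4$. The zero-one bound of order $\sqrt{R_2(W|Z^n)}$ in \cite[Corollary~6]{XR} is therefore asymptotically loose for every prior under which this error tends to zero.

\subsection{Smooth parametric families}

If we know only that $I_n=O(1/n)$, Corollary~\ref{co:test} allows any square-summable rate. Smooth dependence on a finite-dimensional parameter imposes more.

We call a family \emph{smooth} if the following conditions hold. The set $\sW\subset\R^d$ is compact, and the laws $P_{Z|w}$ are distinct, with densities $p_w\in L_1(\mu)$. There are a constant $K$ and injective linear maps $\dot p_w:\R^d\to L_1(\mu)$ with $\int\dot p_wv\,\rd\mu=0$, such that for all $w,w'\in\sW$ and $v\in\R^d$,
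\begin{align}\label{eq:smooth}
\|p_{w'}-p_w-\dot p_w(w'-w)\|_1\le K\|w'-w\|^2,\qquad\|\dot p_{w'}v-\dot p_wv\|_1\le K\|w'-w\|\|v\|.
\end{align}
Minimal exponential families are smooth on compact subsets of the interior of the natural parameter space. No condition is placed on the prior.

\begin{theorem}\label{th:param}
For every smooth family there is an $n_0$ such that, for every prior on $\sW$ and every loss $\ell\in[0,1]$,
\begin{align}
\sum_{n\ge n_0}\frac{\MER_n}{\sqrt n}\le15\sqrt d .
\end{align}
\end{theorem}
\begin{proof}
All constants hidden in $O(\cdot)$ depend only on the family. For a map $a$ from inputs to actions, define $L_a(w)$ and the vector $\nabla L_a(w)$ by
\begin{align}
L_a(w)=\int\ell(y,a(x))\,p_w\,\rd\mu,\qquad\langle\nabla L_a(w),v\rangle=\int\ell(y,a(x))\,\dot p_wv\,\rd\mu .
\end{align}
Note that $|\langle\nabla L_a(w),v\rangle|\le\frac12\|\dot p_wv\|_1$. The functions $L_a$ lie in the separable space $C(\sW)$. We may therefore restrict $a$ to a countable set without changing $L^*=\inf_aL_a$. We have $R_\ell(Y|X,W)\ge\E[L^*(W)]$.

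\emph{A finite-dimensional statistic.} Consider the functions $\dot p_wv$ with $\|v\|=1$, together with the functions $(p_{w'}-p_w)/\|w'-w\|$ with $w'\ne w$. By \eqref{eq:smooth}, they form a compact subset of $L_1(\mu)$. Its elements are nonzero and have zero integral. Each element $f$ thus satisfies $\int_Ef\,\rd\mu>\|f\|_1/3$ for $E=\{f>0\}$. For fixed $E$ this is an open condition on $f$, so finitely many sets $E$ suffice. Let $T(z)$ be the vector of their indicators.

Define $\tau(w)=\int Tp_w\,\rd\mu$ and $D_wv=\int T\,\dot p_wv\,\rd\mu$. By the choice of the sets,
\begin{align}\label{eq:embed}
\|w'-w\|=O(\|\tau(w')-\tau(w)\|),\qquad\|D_wv\|_\infty\ge\tfrac13\|\dot p_wv\|_1 .
\end{align}
Let
\begin{align}
\Sigma_w={\rm Cov}_w(T)+\tfrac18\mathbf I,\qquad J_w=D_w^\top\Sigma_w^{-1}D_w,\qquad M_w=J_w^{-1}D_w^\top\Sigma_w^{-1}.
\end{align}
The matrices $J_w$ are uniformly positive definite by compactness. So $M_w$ is bounded and Lipschitz in $w$, and $M_wD_w=\mathbf I$. The diagonal entries of $\Sigma_w$ are at most $\frac38$, and hence
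\begin{align}\label{eq:norm}
v^\top J_wv=\sup_{u\ne0}\frac{\langle u,D_wv\rangle^2}{u^\top\Sigma_wu}\ge\tfrac83\|D_wv\|_\infty^2\ge\langle\nabla L_a(w),v\rangle^2 .
\end{align}

\emph{The decision rule.} Let $\bar T=\frac1n\sum_{i\le n}T(Z_i)$, and let $\tilde w$ be a measurable minimizer of $\|\bar T-\tau(\cdot)\|$ over $\sW$. Put
\begin{align}
\widehat L(a)=L_a(\tilde w)+\big\langle\nabla L_a(\tilde w),M_{\tilde w}(\bar T-\tau(\tilde w))\big\rangle .
\end{align}
Let $\hat a_n$ be the first rule in the countable set that minimizes $\widehat L$ to within $1/n$.

Now condition on $W=w$, and write $e=\bar T-\tau(w)$. Then $\E\|e\|^2=O(1/n)$, and $\|\tilde w-w\|=O(\|e\|)$ by \eqref{eq:embed}. By \eqref{eq:smooth},
\begin{align}
M_{\tilde w}(\bar T-\tau(\tilde w))=M_{\tilde w}e+(w-\tilde w)+O(\|e\|^2).
\end{align}
Using \eqref{eq:smooth} again, we obtain, uniformly in $a$,
\begin{align}\label{eq:lin}
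\widehat L(a)=L_a(w)+\langle\nabla L_a(w),M_we\rangle+O(\|e\|^2)=L_a(w)+\frac{\langle g_a,U_n\rangle}{\sqrt n}+O(\|e\|^2),
\end{align}
where $g_a=J_w^{-1/2}\nabla L_a(w)$ and $U_n=\sqrt n\,J_w^{1/2}M_we$. By \eqref{eq:norm}, $\|g_a\|\le1$. The vector $U_n$ is a normalized sum of i.i.d.\ centered vectors of norm $O(1)$. Their covariance is at most $J_w^{1/2}M_w\Sigma_wM_w^\top J_w^{1/2}=\mathbf I$.

\emph{Telescoping over data sizes.} Put $\Delta(a)=L_a(w)-L^*(w)$, and for $\lambda\ge0$ let
\begin{align}
F(u,\lambda)=\sup_a\big\{-\langle g_a,u\rangle-\lambda\Delta(a)\big\}.
\end{align}
This function is $1$-Lipschitz in $u$. Since $\inf_a\Delta(a)=0$, it satisfies $|F(u,\lambda)|\le\|u\|$. By \eqref{eq:lin}, $\hat a_n$ attains the supremum defining $F(U_n,\sqrt n)$ up to an error with mean $O(n^{-1/2})$. Using $\hat a_n$ as a candidate in $F(U_n,\sqrt n/2)$ gives
\begin{align}\label{eq:two}
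\frac{\sqrt n}2\,\E[\Delta(\hat a_n)]\le\E[F(U_n,\sqrt n/2)]-\E[F(U_n,\sqrt n)]+O(n^{-1/2}).
\end{align}
Let $\xi$ be a centered Gaussian vector with the covariance of $U_n$, which does not depend on $n$. Set $\psi(\lambda)=\E[F(\xi,\lambda)]$, so that $|\psi|\le\sqrt d$. By Lemma~\ref{lm:clt}, replacing $U_n$ by $\xi$ in \eqref{eq:two} costs $O((1+\log n)/\sqrt n)$. Summing over $n=4^k$,
\begin{align}
\sum_{k\ge k_0}2^k\,\E[\Delta(\hat a_{4^k})]\le2\sum_{k\ge k_0}\big(\psi(2^{k-1})-\psi(2^k)\big)+O(k_02^{-k_0})\le5\sqrt d
\end{align}
for some $k_0\ge1$ that depends only on the family. Averaging over $W$ gives $\sum_{k\ge k_0}2^k\MER_{4^k}\le5\sqrt d$. Finally, $\MER_n$ is nonincreasing, and $\sum_{4^k\le n<4^{k+1}}n^{-1/2}\le3\cdot2^k$. This proves the claim with $n_0=4^{k_0}$.
\end{proof}

Both the form of this constraint and its dependence on $d$ are optimal.

\begin{theorem}\label{th:paramconv}
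Consider the zero-one loss and the smooth family in which $X$ is uniform on $\{1,\ldots,d\}$ and $\PP[Y=1|X=i,w]=w_i$, with $w\in[\frac14,\frac34]^d$. Let $(r_n)$ be nonnegative and nonincreasing, with $\sum_{n>d}r_n/\sqrt n\le\sqrt d$. Then some prior satisfies $\MER_n\ge r_n/50$ for all $n\ge4d$.
\end{theorem}
\begin{proof}
Let $n_k=4^kd$. The terms with $n_{k-1}<n\le n_k$ contribute at least $\frac34 2^kr_{n_k}\sqrt d$ to the sum. So there is a probability vector $(\pi_k)_{k\ge1}$ with $\pi_k\ge\frac34 2^kr_{n_k}$.

Draw $k$ from $\pi$. Then draw the $W_i$ independently and uniformly from $\{\frac12\pm\delta_k\}$, where $\delta_k=2^{-k-3}$. Revealing $k$ to the learner can only decrease the MER. Given $k$, and for $n_k\le n\le n_{k+1}$, Lemma~\ref{lm:signs} applies with $nq_x\le4n\delta_k^2/d\le\frac14$. Hence
\begin{align}
\MER_n\ge\pi_k\frac{\delta_k}2(1-2nq_x)\ge\frac{\pi_k\delta_k}4\ge\frac3{128}r_{n_k}\ge\frac{r_n}{50}.
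\end{align}
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Tightness and scope of the results}
The proofs of Theorems~\ref{th:main} and~\ref{th:hel} use only two properties of the data: the datasets are nested, and $Y$ is independent of them given $(X,W)$. Both theorems therefore also hold for dependent or adaptively collected data with these properties.

Corollary~\ref{co:test} and the limiting constant $1/2$ are exact. We have not found the best constant in Theorem~\ref{th:main}(a), which lies between $1/2$ and $2$. We also do not know whether $I_n$ can be replaced by the smaller quantity $I(\Psi^*(X,W);Y|X,Z^n)$ of \cite[Theorem~6]{XR}. Our converses show which curves can occur. They are not lower bounds for a given problem, whose MER may vanish while $I_n>0$.

\subsection{Fixed prior vs.\ minimax risk}
In minimax analysis the least favorable prior may change with $n$. For the family in Theorem~\ref{th:paramconv}, this produces an excess risk of order $\sqrt{d/n}$ at every large $n$. For a single prior, Theorem~\ref{th:param} gives
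\begin{align}
\min_{n_0\le n\le N}\frac{\MER_n}{\sqrt{d/n}}\le\frac{15}{\log(N/n_0)} .
\end{align}
This order is attained: apply Theorem~\ref{th:paramconv} with $r_n=\sqrt{d/n}/\log(N/d)$ for $n\le N$ and $r_n=0$ afterwards. So for this family, committing to one prior over a horizon $N$ lowers the worst-case difficulty by a factor of exact order $\log N$.

\section*{Appendix}
\appendix

\section{Auxiliary lemmas}

\subsection{Classification with independent signs}

\begin{lemma}\label{lm:signs}
Let $X$ be discrete, with probabilities $\pi_x$, and independent of $W=(S_x)_x$, a family of i.i.d.\ uniform signs. Let $\PP[Y=1|X=x,W]=\frac12+\delta_xS_x$, where $0\le\delta_x\le\frac14$. Put $q_x=\pi_x\big(1-\sqrt{1-4\delta_x^2}\big)$, which lies in $[2\pi_x\delta_x^2,4\pi_x\delta_x^2]$. Then, for the zero-one loss,
\begin{align}
\MER_n\ge\frac12\sum_x\pi_x\delta_x(1-q_x)^{2n},\qquad I_n\le11\sum_x\pi_x\delta_x^2(1-q_x)^n .
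\end{align}
\end{lemma}
\begin{proof}
Let $e_x$ be the smallest error probability in guessing $S_x$ from $Z^n$. The signs remain independent under the posterior, so revealing the other signs does not change $e_x$. With those fixed, the two possible laws of $Z^n$ have Hellinger affinity $\int\sqrt{pq}=(1-q_x)^n$. The inequalities $\frac12(\int\sqrt{pq})^2\le\int\min\{p,q\}\le\int\sqrt{pq}$ then give
\begin{align}
\tfrac14(1-q_x)^{2n}\le e_x\le\tfrac12(1-q_x)^n .
\end{align}
The first claim follows from $\MER_n=2\sum_x\pi_x\delta_xe_x$. For the second, bound the KL divergence by the $\chi^2$-divergence. All biases lie in $[\frac14,\frac34]$, so
\begin{align}
I_n\le\frac{16}3\sum_x\pi_x\delta_x^2\,\E\big[(S_x-\E[S_x|Z^n])^2\big].
\end{align}
Each mean square error here is at most $4e_x$.
\end{proof}

\subsection{A central limit theorem in Wasserstein distance}

\begin{lemma}[{\cite[Theorem~1.1]{Zhai}}]\label{lm:clt}
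Let $\zeta_1,\ldots,\zeta_n$ be i.i.d.\ centered vectors in $\R^d$ with $\|\zeta_i\|\le\beta$. The $2$-Wasserstein distance between the law of $n^{-1/2}\sum_i\zeta_i$ and the centered Gaussian law with the same covariance is at most $5\sqrt d\,\beta(1+\log n)/\sqrt n$.
\end{lemma}

\begin{thebibliography}{99}

\bibitem{XR} A.~Xu and M.~Raginsky, ``Minimum excess risk in Bayesian learning,'' \emph{IEEE Transactions on Information Theory}, vol.~68, 2022.

\bibitem{HK} H.~Hafez-Kolahi, B.~Moniri, S.~Kasaei, and M.~Soleymani Baghshah, ``Rate-distortion analysis of minimum excess risk in Bayesian learning,'' in \emph{International Conference on Machine Learning}, 2021.

\bibitem{MF} N.~Merhav and M.~Feder, ``Universal prediction,'' \emph{IEEE Transactions on Information Theory}, vol.~44, 1998.

\bibitem{RVR} D.~Russo and B.~Van Roy, ``An information-theoretic analysis of Thompson sampling,'' \emph{Journal of Machine Learning Research}, vol.~17, 2016.

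\bibitem{GLW} L.~Gy\"orfi, T.~Linder, and H.~Walk, ``Lossless transformations and excess risk bounds in statistical inference,'' \emph{Entropy}, vol.~25, 2023.

\bibitem{OAL} A.~Omanwar, F.~Alajaji, and T.~Linder, ``Bounds on the excess minimum risk via generalized information divergence measures,'' \emph{Entropy}, vol.~27, 2025.

\bibitem{DGL} L.~Devroye, L.~Gy\"orfi, and G.~Lugosi, \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem{HX} S.~Hanneke and M.~Xu, ``Universal rates of ERM for agnostic learning,'' in \emph{Conference on Learning Theory}, 2025.

\bibitem{HM} S.~Hanneke and S.~Moran, ``A theory of universal agnostic learning,'' arXiv:2601.20961, 2026.

\bibitem{ADI} S.~Ankirchner, S.~Dereich, and P.~Imkeller, ``The Shannon information of filtrations and the additional logarithmic utility of insiders,'' \emph{Annals of Probability}, vol.~34, 2006.

\bibitem{PZ} R.~Pathak and N.~Zhivotovskiy, ``Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes,'' arXiv:2603.02714, 2026.

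\bibitem{Zadik} I.~Zadik, ``A Bayesian proof and interpretation of Talagrand's majorizing measure theorem,'' arXiv:2605.30321, 2026.

\bibitem{AGK} A.~Antos, L.~Gy\"orfi, and M.~Kohler, ``Lower bounds on the rate of convergence of nonparametric regression estimates,'' \emph{Journal of Statistical Planning and Inference}, vol.~83, 2000.

\bibitem{Shamir} A.~Shamir, ``How to share a secret,'' \emph{Communications of the ACM}, vol.~22, 1979.

\bibitem{Tsybakov} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Zhai} A.~Zhai, ``A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate,'' \emph{Probability Theory and Related Fields}, vol.~170, 2018.

\end{thebibliography}

\end{document}
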